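# The price of fixing paths in robust flow decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

In the less adjustable version of robust flow decomposition, a pool of paths is chosen in advance and only the path weights react to the scenario. We ask how large the pool must be to compete with a planner who may also choose the paths afterwards. We consider acyclic networks with $m$ edges, no upper bounds, and lower bounds from a budgeted uncertainty set.

For every fixed $\varepsilon>0$, we construct a pool of $2^{m^{o(1)}}$ paths whose worst-case total weight is within a factor $1+\varepsilon$ of that of full adjustability. Integer weights add at most $m$. The same guarantee holds for every separable convex budget. In contrast, matching full adjustability exactly can require $2^{\Omega(\sqrt m)}$ paths. Finally, we prove that the less adjustable problem is NEXP-complete, although it has a polynomial-time 3-approximation.

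## 1 Introduction

Many planning tasks ask for weighted paths that together meet a demand on each edge of a network. In public transport, the paths are routes and the weights are capacities or frequencies. Routes are usually fixed long before the demand is known, whereas weights can be changed late.

Stinzendörfer, Schiewe and Oliveira [19] model this situation by two adjustable robust problems. The more adjustable problem *MA* fixes only the number of paths in advance. The less adjustable problem *LA* fixes the paths themselves. They prove that the optimal value of *MA* is at most that of *LA*. In their experiments, *LA* needs far fewer paths than the union of the solutions for the single scenarios. They give no bound on what fixing the paths can cost, and they do not classify the complexity of *LA*.

We address both questions for their formulation without upper bounds and their $\Gamma$-uncertainty set. Let $W^*$ be the worst-case total weight when all paths are available. Weight $2W^*$ is easy to reach, by serving the nominal demand and the deviations separately. To do better, the same paths must serve both. A single deviation can then change the optimal flow throughout the network, and both the number of paths and the number of scenarios are exponential.

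We obtain the following results.

- In every acyclic network, a pool of $2^{m^{o(1)}}$ paths attains weight $(1+\varepsilon)W^*$. If the nominal demand lies on $\omega$ paths, the bound is $m^{\omega^{o(1)}}$, whatever the budget (Theorem 6 and Corollary 11).
- The bound $2^{m^{o(1)}}$ extends to all separable convex budgets, including cardinality budgets and axis-parallel ellipsoids (Corollary 12).
- Attaining $W^*$ itself, even up to an inverse polynomial error, can require $2^{\Omega(\sqrt m)}$ paths (Theorem 15).
- *LA* is NEXP-complete (Theorem 16). Hence it has no polynomial-time algorithm, without any complexity assumption.

Section 2 reviews related work, and Section 3 states the problem. Section 4 constructs near-optimal pools. Section 5 treats exactly optimal pools, and Section 6 lists open questions.

## 2 Literature review

Decomposing one given flow into the fewest paths is NP-hard [20] and APX-hard [14]. The width of the graph is an important parameter in approximation algorithms for this problem [10]. Our question differs because one set of paths has to serve many flows.

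### 2.1 Fixed paths with adjustable weights

The closest model is semi-oblivious routing, where candidate paths are fixed and sending rates are adjusted. Hajiaghayi, Kleinberg and Leighton [13] show that polynomially many paths cannot guarantee congestion within a constant factor of the optimum. Zuzic, Haeupler and Roeyskoe [21] obtain polylogarithmic factors with few paths in undirected graphs. These results concern multicommodity congestion and do not apply to covering demands in a directed graph. Process flexibility [15] asks a similar question for bipartite networks, where the number of possible routes is polynomial from the start.

### 2.2 Adjustable robust optimization

Adjustable robustness is due to [2] and budgeted uncertainty to [3]. For two-stage covering problems with a budgeted set, El Housni and Goyal [7] prove that affine policies lose a factor $O(\log n/\log\log n)$. Here $n$ is the number of recourse variables, which in our setting is the number of paths. Their analysis, like that of [12], covers some demands statically and the others individually. We use this idea in Lemma 5 and Corollary 12. We know of no earlier $(1+\varepsilon)$-guarantee for pools of subexponential size.

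Many two-stage robust problems are $\Sigma_3^p$-complete [9, 11]. Bounded two-stage integer programs with decision-independent uncertainty always lie in $\Sigma_3^p$ [18]. *LA* is not subject to this upper bound, because its first-stage solution can have exponential size.

## 3 Adjustable robust flow decomposition

Let $G=(V,E)$ be a directed acyclic graph with source $s$, sink $t$ and $m\ge2$ edges. Parallel edges are allowed, and every edge lies on an $s$-$t$-path. We call a vector $d\in\mathbb R^E_{\ge0}$ of lower bounds a *demand*, and we write $d(A)=\sum_{e\in A}d_e$.

**Definition 1 (Pool).** A *pool* is a set $\mathcal P$ of $s$-$t$-paths. Its weight for a demand $d$ is
$$W_{\mathcal P}(d)=\min\Big\{\sum_{P\in\mathcal P}w_P:\ w\ge0,\ \sum_{P\ni e}w_P\ge d_e\ \text{ for all } e\in E\Big\}.$$
We write $W^{\mathbb Z}_{\mathcal P}(d)$ if the weights must be integers, and $W(d)$ if $\mathcal P$ consists of all $s$-$t$-paths.

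Write $e\preceq e'$ if some path contains $e$ no later than $e'$. This is a partial order on $E$. An *antichain* is a set of pairwise incomparable edges. We use the weighted form of Dilworth's theorem [6], together with standard minimum flow computations.

**Lemma 2.** For every demand $d$, we have $W(d)=\max\{d(A): A\text{ is an antichain}\}$. If $d$ is integral, an optimal solution with integer weights and at most $m$ paths can be found in polynomial time.

For a nominal demand $\ell\in\mathbb Z^E_{\ge0}$, deviation bounds $\delta\in\mathbb Z^E_{\ge0}$ and an integer budget $\Gamma\ge1$, the uncertainty set of [19] is
$$\mathcal U(\Gamma)=\{\ell+x:\ x\in\mathbb Z^E,\ 0\le x\le\delta,\ x(E)\le\Gamma\}.$$
We set $W^*=\max_{d\in\mathcal U(\Gamma)}W(d)$.

**Problem 3 (*LA* without upper bounds [19]).** Given $G,\ell,\delta,\Gamma$, find a pool $\mathcal P$ that minimizes
$$|\mathcal P|+\max_{d\in\mathcal U(\Gamma)}W^{\mathbb Z}_{\mathcal P}(d).$$

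A path may have weight zero in a scenario, and the size of the pool is not limited in advance. In *MA*, each scenario may use its own paths, and only their number is common. By Lemma 2,
$$W^*\le \mathrm{OPT}_{MA}\le W^*+m .$$

The next example shows that small pools can only exist if the uncertainty is restricted.

**Example 4.** Put $n$ bundles of $b$ parallel edges in series, and let the scenarios be the incidence vectors of all $s$-$t$-paths. Each scenario has $W(d)=1$. If $W_{\mathcal P}(d)\le b/2$, then some path of the pool shares at least $2n/b$ edges with $d$. For a fixed path and a random scenario, Chernoff's bound gives probability at most $e^{-n/(3b)}$ for this event. So a pool that always stays within the factor $b/2$ has at least $e^{n/(3b)}$ paths.

With a budget, the factor 2 is easy to obtain.

**Lemma 5.** We have $W^*=W(\ell+\delta)$ or $W^*\ge\Gamma$. Moreover, one can find in polynomial time a pool of at most $2m$ paths with $W^{\mathbb Z}_{\mathcal P}(d)\le2W^*$ for all $d\in\mathcal U(\Gamma)$. This pool is a 3-approximation for *LA*.

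*Proof.* Suppose that $W(\delta)<\Gamma$. Then every antichain can be raised to $\ell+\delta$ within the budget, so $W^*=W(\ell+\delta)$. An optimal solution for $\ell+\delta$ serves all scenarios with weight $W^*$ and at most $\min\{m,W^*\}$ paths.

Otherwise the whole budget can be spent on one antichain, so $W^*\ge\Gamma$. Take an optimal solution for $\ell$, with at most $\min\{m,W^*\}$ paths. Add a smallest set of paths that contains all edges with $\delta_e>0$, and let $\omega'\le m$ be its size. Every scenario is served with weight at most $W(\ell)+\Gamma\le 2W^*$. The objective value is therefore at most $\omega'+3W^*$, while $\mathrm{OPT}_{LA}\ge\omega'+W^*$. ∎

## 4 Near-optimal pools of subexponential size

Our main result compares one pool with the optimum for every demand above the nominal one. The pool depends on the nominal demand, but not on an uncertainty set.

**Theorem 6.** For every $\varepsilon\in(0,1)$ there is a constant $c$ with the following property. Let $\ell\in\mathbb R^E_{\ge0}$, and let $\omega\ge3$ be the least integer such that at most $\omega$ paths contain all edges with $\ell_e>0$. Then there is a pool $\mathcal P$ with
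$$|\mathcal P|\le m^{\exp(c\sqrt{\ln\omega\,\ln\ln\omega})}$$
such that
$$W_{\mathcal P}(\ell+x)\le(1+\varepsilon)\,W(\ell+x)+\varepsilon\,x(E)\qquad\text{for all }x\in\mathbb R^E_{\ge0}.$$
For rational $\ell$, the pool can be computed in time polynomial in the size bound and the input length.

Since $\omega\le\max\{3,m\}$, the size bound is $2^{m^{o(1)}}$.

The proof uses linear programming duality. A dual solution assigns prices to the edges such that every path of the pool is cheap. We turn these prices into times at the nodes. We then show that the price of the demand in a time window is essentially at most the length of the window times the weight needed to cover that demand.

### 4.1 Construction of the pool

Let $q=\lceil40/\varepsilon\rceil$ and $k=(q+1)\omega$. The theorem is invariant under scaling, so we may assume that $W(\ell)=q\omega$ unless $\ell=0$. Let $\bar\ell=\lceil\ell\rceil$. An antichain contains at most $\omega$ edges with $\ell_e>0$. Hence
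$$W(\bar\ell)\le k\qquad\text{and}\qquad W(\bar\ell+x)\le(1+1/q)\,W(\ell+x)\quad\text{for all }x\ge0. \tag{1}$$
We use the parameters
$$J=\Big\lceil4q\ln q+\sqrt{\ln k/\ln\ln k}\Big\rceil,\qquad r=\lceil qJ(1+\ln k)\rceil,$$
$$T=qr^J,\qquad h=qT,\qquad p=\big\lceil(hk)^{4q/J}\big\rceil .$$
For fixed $q$ we have $\ln r=O(\ln\ln k)$. Thus both $\ln h$ and $\ln p$ are $O(\sqrt{\ln\omega\ln\ln\omega})$.

The *width* of a set $Q\subseteq E$ is
$$\operatorname{wd}(Q)=\max\{\bar\ell(A):\ A\subseteq Q\text{ is an antichain}\}\le k.$$
By Lemma 2, there is a list of $\operatorname{wd}(Q)$ many $s$-$t$-paths, possibly with repetitions, that contains each $e\in Q$ at least $\bar\ell_e$ times. We call such a list a *minimum cover* of $Q$.

For $A\subseteq E$, let ${\uparrow}A=\{e: a\preceq e\text{ for some }a\in A\}$, and define ${\downarrow}A$ symmetrically. A *box* is a set ${\uparrow}A\cap{\downarrow}B$ with $|A|,|B|\le p$. The pool is built in three steps.

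1. Fix a minimum cover of $E$ and a minimum cover of every box.
2. Call every subpath of a path in one of these covers a *piece*. Every single edge is also a piece.
3. Call a sequence of pieces a *series* if the last node of each piece equals or reaches the first node of the next. For each series of at most $h$ pieces, put into $\mathcal P$ one $s$-$t$-path that contains all its pieces.

There are at most $(m+1)^{2p}$ boxes, and each cover contributes at most $km^2$ pieces. Hence $|\mathcal P|\le m^{O(ph)}$, which gives the stated size and running time.

### 4.2 From prices to times

Every edge lies on a path of the pool. By duality,
$$W_{\mathcal P}(d)=\max\Big\{\frac1h\sum_e d_ez_e:\ z\ge0,\ z(P)\le h\text{ for all }P\in\mathcal P\Big\}. \tag{2}$$
Fix a feasible $z$ until the end of Section 4.3. The paths of the fixed cover of $E$ belong to the pool, so
$$\sum_e\bar\ell_ez_e\le hk. \tag{3}$$

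**Lemma 7.** There is a function $\tau:V\to\{0,\dots,h-1\}$ that is nondecreasing along edges and satisfies
$$z(R)\le\tau(v)-\tau(u)+2$$
for every piece $R$ from $u$ to $v$.

*Proof.* Let $\phi_j(v)$ be the largest total price of a series of at most $j$ pieces whose last node equals or reaches $v$. The empty series is allowed. Each $\phi_j$ is nondecreasing along edges. Moreover, $\phi_0=0$ and $0\le\phi_j\le h$ for $j\le h$.

Appending $R$ to a series shows that $\phi_{j+1}(v)\ge\phi_j(u)+z(R)$. Let $\phi=\frac1h\sum_{j=1}^h\phi_j$. Averaging over $j=0,\dots,h-1$ gives
$$\phi(v)\ \ge\ \phi(u)-\phi_h(u)/h+z(R)\ \ge\ \phi(u)-1+z(R).$$
Now take $\tau=\min\{\lfloor\phi\rfloor,h-1\}$, which satisfies $\phi-1\le\tau\le\phi$. ∎

The *span* of an edge $e=(u,v)$ is $S_e=\{\tau(u),\dots,\tau(v)\}$. Since edges are pieces, $z_e\le|S_e|+1$.

A *window* is an interval $I$ of integers. Let $E_I$ be the set of edges whose span meets $I$. We spread the price of each edge evenly over its span, and set
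$$z_e(I)=z_e\,\frac{|S_e\cap I|}{|S_e|}\ \le\ |S_e\cap I|+1 .$$
The *mass* of a set $Q\subseteq E$ in the window $I$ is
$$\mu(Q,I)=\sum_{e\in Q}\bar\ell_e\,z_e(I).$$

**Lemma 8.** Every box $Q$ and every window $I$ satisfy $\mu(Q,I)\le\operatorname{wd}(Q)\,(|I|+5)$.

*Proof.* It suffices to show that $\sum_{e\in P}z_e(I)\le|I|+5$ for every path $P$ in the fixed cover of $Q$. The edges of $P$ in $E_I$ are consecutive, say $e_1,\dots,e_n$. The claim is clear for $n\le1$.

For $n\ge2$, let $a$ be the value of $\tau$ at the head of $e_1$, and let $b$ be its value at the tail of $e_n$. Then $\min I\le a\le b\le\max I$, and
$$z_{e_1}(I)\le a-\min I+2,\qquad z_{e_n}(I)\le\max I-b+2 .$$
The edges in between, if there are any, form a piece. By Lemma 7, their price is at most $b-a+2$. The three bounds add up to $|I|+5$. ∎

### 4.3 Decomposing a window

We now extend Lemma 8 from boxes to the set $E_I$.

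A set $Q\subseteq E$ is *convex* if $e\preceq e'\preceq e''$ and $e,e''\in Q$ imply $e'\in Q$. The sets ${\uparrow}A$, ${\downarrow}A$ and their complements are convex. Each $E_I$ is convex because $\tau$ is nondecreasing. Intersections of convex sets are convex.

A *cell* is a pair $(Q,I)$ of a window $I$ and a convex set $Q\subseteq E_I$. Its mass is $\mu(Q,I)$, and its *volume* is $\operatorname{wd}(Q)\,|I|$. We call a cell *settled* if its mass is at most $\frac{q+5}{q-2}$ times its volume.

The next lemma splits an unsettled cell into smaller cells at almost no cost in volume. The random order in its proof follows [4] and [5]. The alternative between enumerating and decomposing is similar in spirit to [1].

**Lemma 9.** Let $(Q,I)$ be an unsettled cell of mass $M$, where $|I|$ is a multiple of $qr$. Then there are cells with windows of length $|I|/r$, called its *children*, such that:

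1. their masses add up to $M$;
2. their volumes add up to at most $1+\frac1{qJ}$ times the volume of $(Q,I)$;
3. the *light* children, meaning those of mass at most $M/p$, have total mass at least $M/q$.

*Proof.* Masses of sets refer to the window $I$.

*Finding a box.* Start with $A=\emptyset$. As long as there is an edge $a\in Q$ for which $(Q\cap{\uparrow}\{a\})\setminus{\uparrow}A$ has mass greater than $M/p$, add it to $A$. This stops with $|A|\le p$. Construct $B\subseteq Q$ in the same way, using ${\downarrow}$.

By convexity, the box ${\uparrow}A\cap{\downarrow}B$ lies in $Q$. Suppose that both $Q\setminus{\uparrow}A$ and $Q\setminus{\downarrow}B$ have mass at most $M/q$. Then Lemma 8 gives
$$(1-2/q)\,M\le\operatorname{wd}(Q)\,(|I|+5)\le(1+5/q)\operatorname{wd}(Q)\,|I|,$$
so the cell is settled, contrary to our assumption. The rest of the proof is symmetric under reversing the order and the time. We may therefore assume that $Q'=Q\setminus{\uparrow}A$ has mass greater than $M/q$.

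*Splitting the edge set.* Let $w=\operatorname{wd}(Q)$. Take a minimum cover of $Q$, and number its paths $P_1,\dots,P_w$ uniformly at random. By minimality, each $P_i$ meets $Q$. Let $a_i$ be its first edge in $Q$. Define the parts
$$Q_0=Q\cap{\uparrow}A,\qquad Q_i=(Q'\cap{\uparrow}\{a_i\})\setminus{\uparrow}\{a_1,\dots,a_{i-1}\}\quad(1\le i\le w).$$
The parts are convex and disjoint. They contain every edge of $Q$ that lies on a path of the cover, and hence all the mass. By the stopping rule for $A$, each $Q_i$ with $i\ge1$ has mass at most $M/p$.

Fix a path $P$ of the cover, and let $n_P$ be the number of parts that it meets. For an edge $e\in P\cap Q'$, let $N(e)$ be the set of members of the cover whose first edge in $Q$ is $\preceq e$. These sets do not depend on the numbering, and they grow along $P$. The part containing $e$ is given by the least number in $N(e)$.

List the cover in a fixed order in which every $N(e)$ is an initial segment. The $j$-th path of this list has a smaller number than all earlier ones with probability $1/j$. Counting $Q_0$ as well, we obtain
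$$\mathbb E[n_P]\le1+\sum_{j=1}^w\frac1j\le2+\ln k.$$
Fix a numbering with $\sum_Pn_P\le w(2+\ln k)$.

*Splitting the window.* Cut $I$ into $r$ windows $I'$ of equal length. The children are the cells $(Q_i\cap E_{I'},I')$. Property 1 is immediate. Property 3 holds because all children with $i\ge1$ are light.

By convexity, a path $P$ of the cover meets each part in a subpath. The spans of this subpath meet a run of consecutive windows $I'$. Each run starts no earlier than the last window of the preceding run. So $P$ meets at most $r+n_P-1$ children.

The width of a child is at most the number of paths of the cover that meet it. The widths of the children therefore add up to at most $w(r+1+\ln k)$. Multiplying by $|I|/r$ and using $r\ge qJ(1+\ln k)$ gives property 2. ∎

**Lemma 10.** Every window $I$ of length $T$ satisfies $\mu(E_I,I)\le(1+13/q)\,T\operatorname{wd}(E_I)$.

*Proof.* Build a tree with root $(E_I,I)$ by applying Lemma 9 to every unsettled cell of depth less than $J$. This is possible because $T=qr^J$. Let $M_0$ and $V_0$ be the mass and the volume of the root.

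The leaves have total volume at most $(1+\frac1{qJ})^JV_0\le e^{1/q}V_0$. So the settled leaves have total mass at most $\frac{q+5}{q-2}\,e^{1/q}V_0$.

The unsettled leaves all have depth $J$. For a cell $C$, let $\mu(C)$ be its mass, and let $D(C)$ be the number of light children on the way from the root to $C$. By (3), we have $\mu(C)\le hk\,p^{-D(C)}$. An unsettled cell has positive mass, hence width at least 1, and hence mass greater than 1. By the choice of $p$, it satisfies $D(C)\le J/(4q)$.

By properties 1 and 3, the sum of $\mu(C)\,2^{-D(C)}$ over the cells of one depth is at most $1-\frac1{2q}$ times the sum for the preceding depth. The unsettled leaves therefore have total mass at most
$$2^{J/(4q)}\,e^{-J/(2q)}M_0\ \le\ e^{-J/(4q)}M_0\ \le\ M_0/q .$$
Combining the two bounds and using $q\ge40$, we obtain
$$\frac{q-1}{q}\,M_0\le\frac{q+5}{q-2}\,e^{1/q}V_0,\qquad\text{so}\qquad M_0\le e^{9/(q-2)}V_0\le\frac{q-2}{q-11}\,V_0\le\Big(1+\frac{13}q\Big)V_0 .$$
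∎

*Proof of Theorem 6.* Let $x\ge0$ and $d=\bar\ell+x$. Cut $\{0,\dots,h-1\}$ into $q$ windows of length $T$. For each of them, let
$$X_I=\{(u,v)\in E:\ \tau(u)<\min I,\ \tau(v)>\max I\}\subseteq E_I .$$
An edge of $X_I$ is incomparable with every other edge of $E_I$. Thus $X_I$ can be added to any antichain in $E_I$, and Lemma 2 gives
$$\operatorname{wd}(E_I)+x(X_I)\le W(d).$$

If an edge $e$ lies in $n_e$ of the sets $X_I$, then its span meets at most $n_e+2$ windows. Hence $z_e\le|S_e|+1\le(n_e+3)T$. With Lemma 10,
$$\sum_ed_ez_e\ \le\ \sum_I\Big[\big(1+\tfrac{13}q\big)T\operatorname{wd}(E_I)+T\,x(X_I)\Big]+3T\,x(E)\ \le\ h\Big[\big(1+\tfrac{13}q\big)W(d)+\tfrac3q\,x(E)\Big].$$
This holds for every feasible $z$. By (2) and (1),
$$W_{\mathcal P}(\ell+x)\le W_{\mathcal P}(d)\le\big(1+\tfrac{13}q\big)\big(1+\tfrac1q\big)W(\ell+x)+\tfrac3q\,x(E).$$
The theorem follows from $q\ge40/\varepsilon$. ∎

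### 4.4 Consequences for budgeted uncertainty

**Corollary 11.** Fix $\varepsilon\in(0,1)$, and let $\omega$ be as in Theorem 6. Every instance of *LA* has a pool of size $N=m^{\omega^{o(1)}}$, computable in time polynomial in $N$ and the input length, such that
$$W_{\mathcal P}(d)\le(1+\varepsilon)W^*\quad\text{and}\quad W^{\mathbb Z}_{\mathcal P}(d)\le(1+\varepsilon)W^*+m\qquad\text{for all }d\in\mathcal U(\Gamma).$$
In particular, $\mathrm{OPT}_{LA}\le(1+\varepsilon)\,\mathrm{OPT}_{MA}+2^{m^{o(1)}}$. Moreover, *LA* has a $(1+\varepsilon)$-optimal solution with $2^{m^{o(1)}}$ paths.

*Proof.* If $W(\delta)<\Gamma$, the proof of Lemma 5 gives a pool of at most $m$ paths with weight $W^*$. Otherwise every scenario has $x(E)\le\Gamma\le W^*$. Theorem 6 with accuracy $\varepsilon/4$ then gives $W_{\mathcal P}(d)\le(1+\varepsilon/2)W^*$. A basic optimal solution has at most $m$ positive weights, so rounding up adds at most $m$.

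The pool has objective value at most $(1+\varepsilon/2)W^*+N+m$. It is $(1+\varepsilon)$-optimal if $\mathrm{OPT}_{LA}\ge2(N+m)/\varepsilon$. Otherwise an optimal pool has fewer than $2(N+m)/\varepsilon$ paths. ∎

For other budgets, the total deviation may be much larger than $W^*$. We handle this by moving the deviations that use little budget into the nominal demand.

**Corollary 12.** Let $\psi_e:[0,\delta_e]\to\mathbb R_{\ge0}$ be continuous and convex with $\psi_e(0)=0$, and let
$$\mathcal U=\Big\{\ell+x:\ 0\le x\le\delta,\ \sum_e\psi_e(x_e)\le1\Big\},\qquad W^*=\max_{d\in\mathcal U}W(d).$$
For every fixed $\varepsilon\in(0,1)$, some pool of $2^{m^{o(1)}}$ paths satisfies $W_{\mathcal P}(d)\le(1+\varepsilon)W^*$ for all $d\in\mathcal U$.

*Proof.* Assume that $W^*>0$, and let $\eta=\varepsilon/4$. Let $y_e\in[0,\delta_e]$ be the largest value with $\psi_e(y_e)\le\eta y_e/W^*$.

Let $A$ be an antichain. We claim that $y(A)\le W^*$. If not, choose $\theta\in(0,1]$ with $W^*<\theta y(A)\le W^*/\eta$. By convexity, the deviation $\theta y$ restricted to $A$ is within the budget. This contradicts the definition of $W^*$. It follows that $\sum_{e\in A}\psi_e(y_e)\le\eta$.

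For a scenario $\ell+x$, let $x'_e=\max\{x_e,y_e\}$. Then $\sum_{e\in A}\psi_e(x'_e)\le1+\eta$, so the deviation $x'/(1+\eta)$ restricted to $A$ is within the budget. Since $A$ was arbitrary, $W(\ell+x')\le(1+\eta)W^*$.

If $x_e>y_e$, then $x_e<\psi_e(x_e)W^*/\eta$. Hence $(x'-y)(E)\le W^*/\eta$. Apply Theorem 6 to the nominal demand $\ell+y$ with accuracy $\eta^2$. This gives
$$W_{\mathcal P}(\ell+x)\le W_{\mathcal P}(\ell+x')\le(1+\eta^2)(1+\eta)W^*+\eta W^*\le(1+\varepsilon)W^* .$$
∎

## 5 Exactly optimal pools

We now show that the loss $\varepsilon$ cannot be removed. In our instances, the worst scenarios correspond to cliques of an auxiliary graph, as in the hardness proof for partially ordered knapsack [8]. Each clique forces three paths through a prescribed sequence of binary choices.

### 5.1 Construction of the instances

We use three *lanes* $\rho\in\{1,2,3\}$ and $2L$ *stages* $i\in\{1,\dots,2L\}$. A *pattern* assigns a bit to each pair $(\rho,i)$. We write it as $(\alpha_1,\alpha_2,\alpha_3;\beta_1,\beta_2,\beta_3)$, where the words $\alpha_\rho,\beta_\rho\in\{0,1\}^L$ are the two halves of lane $\rho$.

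Let $\mathcal R$ be a nonempty set of patterns recognized by a Boolean circuit. Express the circuit as a CNF formula with auxiliary variables, and add the clause $u\vee\neg u$ for each of the $6L$ input variables. Let $n\ge6$ be the number of clauses.

Following Karp [16], let $H=(N,F)$ be the graph whose vertices are the occurrences of literals. Two occurrences are adjacent if they lie in different clauses and are not complementary. The added clause for $(\rho,i)$ gives two vertices $\langle\rho,i,0\rangle$ and $\langle\rho,i,1\rangle$, and every $n$-clique contains exactly one of them. So each $n$-clique determines a pattern, and the patterns obtained are exactly those of $\mathcal R$. For $C\subseteq N$, let $F(C)$ be the set of edges of $H$ inside $C$.

We describe the network by *tasks* and *arcs* between tasks. Each task becomes an edge of $G$. Each arc becomes an edge from the head of one task to the tail of another. We also connect $s$ to every task and every task to $t$. Only tasks carry demand or deviations. Set
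$$\lambda=48L,\qquad \Delta=\lambda(n+1),\qquad \Gamma=\tbinom n2\Delta .$$

- Each $f\in F$ is a task with nominal demand $0$ and deviation bound $\Delta$. No other task deviates.
- Each $v\in N$ is a task with demand $\lambda$. There is an arc $f\to v$ whenever $v\in f$.
- For each lane, stage $i$ and bit $c$, there are four *lane tasks* $g_{ic},g'_{ic},a_{ic},b_{ic}$ of demand $1$. They have arcs $g_{ic}\to g'_{ic}$ and $g_{ic}\to a_{ic}\to b_{ic}$. We omit the lane from the notation. There are $\lambda$ lane tasks in total.
- Within each lane there are all arcs $a_{ic}\to a_{i+1,c'}$. From stage $L$ to stage $L+1$, these arcs also exist between different lanes.
- If $f$ contains $\langle\rho,i,c\rangle$, there are arcs $f\to b_{ic}$ and $f\to g'_{i\bar c}$ into lane $\rho$, where $\bar c=1-c$.

A *short path* is a single task, an arc leaving $F$, or a path of the form $g\to g'$ or $g\to a\to b$. There are at most $m$ short paths.

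The *long path* $(\rho,\alpha;\sigma,\beta)$ consists of one $a$-task per stage. It follows the word $\alpha$ in lane $\rho$ and then the word $\beta$ in lane $\sigma$. A pool *matches* a pattern if, for some permutation $\pi$ of the lanes, it contains the three long paths $(\rho,\alpha_\rho;\pi(\rho),\beta_{\pi(\rho)})$. Finally, let
$$W_0=\Gamma+\lambda(|N|-n)+12L+3 .$$

**Lemma 13.** If $\mathcal P$ contains all short paths and matches every pattern of $\mathcal R$, then $W^{\mathbb Z}_{\mathcal P}(d)\le W_0$ for all $d\in\mathcal U(\Gamma)$.

*Proof.* Let $d=\ell+x$. By Lemma 2, the tasks in $F\cup N$ can be covered by short paths of total weight
$$\max_{C\subseteq N}\ \big[x(F(C))+\lambda(|N|-|C|)\big].$$
If this is at most $\Gamma+\lambda(|N|-n-1)$, we cover each of the $\lambda$ lane tasks by its own path and are done.

Otherwise some $C$ satisfies
$$x(F(C))-\lambda|C|>\Gamma-\lambda(n+1).$$
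Since $x(F(C))\le\Gamma$, we have $|C|\le n$. Since $x(F(C))>\Gamma-\Delta$, we have $|F(C)|\ge\binom n2$. So $C$ is an $n$-clique, and $x(F(C))>\Gamma-\lambda$. Every $f\in F(C)$ therefore has $x_f>\Delta-\lambda\ge2(\lambda+2)$.

Send $x_f$ units through each task $f$, which costs at most $\Gamma$. Each $f\in F(C)$ can pass on $\lambda+2$ units for each of its two ends. Use these units to cover the tasks in $C$ and all tasks $b_{ic}$ and $g'_{i\bar c}$, where $c$ is the bit of the pattern of $C$ in that lane and stage.

Cover $N\setminus C$ with weight $\lambda(|N|-n)$. Next use the $12L$ paths $g_{ic}\to g'_{ic}$ and $g_{i\bar c}\to a_{i\bar c}\to b_{i\bar c}$. Only the tasks $a_{ic}$ remain, and three long paths cover them. The total weight is at most $W_0$. ∎

**Lemma 14.** Let $C$ be an $n$-clique with pattern $(\alpha_1,\alpha_2,\alpha_3;\beta_1,\beta_2,\beta_3)$. Let $d$ be the scenario with $x_f=\Delta$ for all $f\in F(C)$. Then $W(d)\ge W_0$. If $W_{\mathcal P}(d)<W_0+\frac1{2L}$, then for every lane $\rho$ there is a lane $\sigma$ such that some path of $\mathcal P$ contains $(\rho,\alpha_\rho;\sigma,\beta_\sigma)$.

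*Proof.* For $j=1,\dots,2L$, let $A_j$ consist of $F(C)$, of $N\setminus C$, and of the following tasks for each lane and stage $i$, where $c$ is the bit of the pattern there:

| Stage | Tasks in $A_j$ |
|---|---|
| $i<j$ | $g'_{ic},\ b_{i\bar c}$ |
| $i=j$ | $g'_{ic},\ g_{i\bar c},\ a_{ic}$ |
| $i>j$ | $g'_{ic},\ g_{i\bar c}$ |

We check that no task of $A_j$ precedes another.

- The tasks in $F(C)$ precede only tasks in $C$ and tasks $b_{ic}$ and $g'_{i\bar c}$.
- The tasks in $N$, the $g'$-tasks and the $b$-tasks precede no task.
- A task $g_{i\bar c}$ with $i\ge j$ precedes only $g'_{i\bar c},a_{i\bar c},b_{i\bar c}$, and $a$- and $b$-tasks of later stages.
- A task $a_{jc}$ precedes only $b_{jc}$, and $a$- and $b$-tasks of later stages.

So $A_j$ is an antichain. Its demand is $W_0$, which proves the first claim.

Consider a solution over $\mathcal P$ of weight less than $W_0+\frac1{2L}$. For each $j$, the paths that miss $A_j$ have total weight less than $\frac1{2L}$. Hence the paths that miss at least one $A_j$ have total weight less than 1. The $a$-task of $A_1$ in lane $\rho$ has demand 1, so some path $P$ through it meets every $A_j$.

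Suppose that $P$ contains an $a$-task of $A_j$, where $j<2L$. The only tasks of $A_{j+1}$ comparable with it are $a$-tasks. So $P$ also contains an $a$-task of $A_{j+1}$. By induction, $P$ follows the pattern in every stage. It can change lanes only between stages $L$ and $L+1$, which proves the second claim. ∎

The two lemmas show that $W^*=W_0$. If $\ell$, $\delta$ and $\Gamma$ are multiplied by a positive integer $K$, both proofs remain valid with all weights multiplied by $K$.

### 5.2 Pool size and complexity

**Theorem 15.** For every $L$ there is an instance with $m=O(L^2)$, $\omega=O(L)$ and $W^*=O(L^4)$ in which every pool with
$$\max_{d\in\mathcal U(\Gamma)}W_{\mathcal P}(d)<W^*+\frac1{2L}$$
has at least $2^L$ paths.

*Proof.* Let $\mathcal R$ consist of all patterns, described by the $6L$ clauses $u\vee\neg u$ alone. Then $n=6L$ and $|N|=12L$, which gives the stated sizes. By Lemma 14, each word $\alpha\in\{0,1\}^L$ is followed in the first half of lane 1 by some path of the pool. ∎

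If this instance is scaled by $K=L2^{L+1}$, then $\mathrm{OPT}_{LA}\ge KW_0+2^L$. The problem restricted to any $j$ scenarios has value at most $KW_0+jm$. So a subset of scenarios that has the same optimal value as the full set, which is what the column-and-constraint generation in [19] looks for, has at least $2^L/m$ elements.

**Theorem 16.** Given an instance of *LA* and an integer threshold, all encoded in binary, it is NEXP-complete to decide whether $\mathrm{OPT}_{LA}$ is at most the threshold.

*Proof.* There are at most $2^m$ paths and exponentially many scenarios. A pool and its weights for all scenarios can thus be guessed and checked in exponential time.

For hardness, we reduce from succinct 3-satisfiability, which is NEXP-complete [17]. The input is a circuit that describes a formula with $2^\nu$ variables and $2^\nu$ clauses. It maps the index of a clause to its three literals. The question is whether the formula is satisfiable.

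*A hitting set instance.* We build a hypergraph with three vertex classes, in which each hyperedge has one vertex from each class. Class $\sigma$ contains a copy $u^\sigma$ of every literal $u$.

- A clause $u_1\vee u_2\vee u_3$ gives the hyperedge $\{u_1^1,u_2^2,u_3^3\}$.
- A variable $u$ and an ordered pair $\sigma\ne\sigma'$ give a hyperedge that consists of $u^\sigma$, $(\neg u)^{\sigma'}$ and a new private vertex in the third class.

A smallest hitting set needs no private vertices. The six pairs of a variable form a cycle of length six. Its only smallest vertex covers are the three copies of $u$ and the three copies of $\neg u$. So a hitting set of size at most $3\cdot2^\nu$ exists if and only if the formula is satisfiable.

Take $2^\kappa$ disjoint copies of this hypergraph. They have $Z=7\cdot2^{\nu+\kappa}$ hyperedges, counted with multiplicity. Name the hyperedges, and the vertices within each class, by words of length $L=\nu+\kappa+3$.

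*The instance of LA.* Let $\mathcal R$ consist of the patterns $(0^L,\zeta,\zeta;\beta_1,\beta_2,\beta_3)$, where $\zeta$ names a hyperedge and $\beta_\sigma$ names its vertex in class $\sigma$. This set is recognized by a circuit of size polynomial in $\kappa$ and the input length. The number $m$ is polynomial in the same quantities, so we can choose a logarithmic $\kappa$ with $2^\kappa>m$. Put
$$B=3\cdot2^{\nu+\kappa}+2Z+m,$$
and scale the instance by $K=2L(B+1)$. We claim that $\mathrm{OPT}_{LA}\le KW_0+B$ if and only if the formula is satisfiable.

Suppose that it is satisfiable, and take a hitting set of size $3\cdot2^{\nu+\kappa}$. For each of its vertices $\beta$, say in class $\sigma$, take the long path $(1,0^L;\sigma,\beta)$. For each hyperedge $\zeta$, fix one of its vertices in the hitting set. Add two long paths that follow $\zeta$ in lanes 2 and 3 and continue along the names of the other two vertices. Finally, add all short paths. This pool has at most $B$ paths and matches every pattern of $\mathcal R$. By Lemma 13, its objective value is at most $KW_0+B$.

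Conversely, let $\mathcal P$ have objective value at most $KW_0+B$. Its worst-case weight is at least $KW_0$, so $|\mathcal P|\le B$. This weight is also less than $K(W_0+\frac1{2L})$, so Lemma 14 applies to every pattern of $\mathcal R$.

A path contains at most one long path. Lanes 2 and 3 therefore account for $2Z$ distinct paths of the pool. The long paths that start with $0^L$ in lane 1 name a hitting set in their second halves. Its size is at most
$$B-2Z<2^\kappa(3\cdot2^\nu+1).$$
So some copy of the hypergraph has a hitting set of size at most $3\cdot2^\nu$, and the formula is satisfiable. ∎

Since $\mathrm{NP}\ne\mathrm{NEXP}$, no polynomial-time procedure turns *LA* into an equivalent mixed-integer linear program. Theorems 15 and 16 also hold for the formulation with upper bounds, because these can be chosen so large that they never bind.

## 6 Conclusions

We have bounded the number of paths that must be fixed in advance to compete with full adjustability under budgeted uncertainty.

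| Worst-case total weight | Size of the pool | Source |
|---|---|---|
| $W^*$ | $2^{\Omega(\sqrt m)}$ can be necessary | Theorem 15 |
| $(1+\varepsilon)W^*$, for fixed $\varepsilon$ | $2^{m^{o(1)}}$ always suffices | Corollary 11 |
| $2W^*$ | $2m$ always suffices | Lemma 5 |

The exponential cost of fixing the paths thus disappears once any constant relative loss in weight is accepted. The result is structural, and its constants are too large for direct use in computations.

Three questions remain open. First, we do not know whether pools of polynomial size can guarantee a factor below 2 when $\omega$ is unbounded. Second, our rounding to integer weights loses an additive $m$, which matters when demands are small. Third, Theorem 6 does not cover upper bounds. With upper bounds, the dual prices can be negative, and the construction of nondecreasing times in Lemma 7 no longer applies.
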